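\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newtheorem*{proposition}{Proposition}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{d_{\partial\Omega}}

\begin{document}

\title[]{On the diffusion distance of the hot spot\\ in high-dimensional convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $x_0$ be the maximum point of the first Dirichlet eigenfunction $u$ of a bounded convex domain
$\Omega\subset\R^n$ with eigenvalue $\lambda$ and inradius $r$. The diffusion distance $\dd(x)$ is the median
exit time of Brownian motion started at $x$. In this setting, an inequality of Cheng, Rachh and Steinerberger
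reads $\lambda\,\dd(x_0)\geq\log 2$. We show that it can be attained up to a constant even when $\Omega$
contains a ball of almost the largest size that $\lambda$ allows: for every $\varepsilon>0$ and all large $n$
there is a convex domain with
$$\lambda=1,\qquad r\geq n^{1-\varepsilon},\qquad \dd(x_0)+\dist(x_0,\partial\Omega)\leq C_\varepsilon .$$
The infima of $\dd(x_0)/\max\dd$ and of $\dist(x_0,\partial\Omega)/r$ over convex domains are therefore
$n^{-1+o(1)}$. In particular, the hot spot estimate of Magnanini and Poggesi has the optimal exponent.
If $x_0$ is replaced by the barycenter of $u^2$, the second infimum has order $n^{-2/3}$.
\end{abstract}
\maketitle

\section{Introduction and main result}

\subsection{Introduction.}
Cheng, Rachh \& Steinerberger \cite{crs} measure the distance from a point to a set by the time that half of all
random walks need to get there. They prove that an eigenfunction is large only at points which are far from
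its zero set in this sense. Their experiments suggest much more: the diffusion distance has correlation above
$0.98$ with the first eigenfunction, and the two can peak at the very same points. They ask how good this
approximation is \cite[\S 4.1]{crs}.

As they point out, in general the diffusion distance may be large in several places while the eigenfunction
selects only one. Convex domains rule this out, because both functions then have convex superlevel sets.
We ask how small the diffusion distance can be at the maximum of the eigenfunction of a convex domain,
compared with its own maximum. In high dimensions the answer is that it can be almost as small as the inequality
of \cite{crs} permits.

\subsection{Setup.}
All domains are open, bounded and convex. For $\Omega\subset\R^n$, let $r$ be the inradius, $\lambda=\lambda(\Omega)$
the first Dirichlet eigenvalue of $-\Delta$, and $u>0$ the eigenfunction with $\max u=1$. It is log-concave
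\cite{bl} and analytic, so it has a unique maximum point $x_0$, the \emph{hot spot}. The eigenvalue $\Lambda_n$ of
the unit ball satisfies
\begin{equation}\label{ball}
n^2/4\leq\Lambda_n\leq 5n^2/2
\end{equation}
by Cheeger's inequality and the test function $1-|x|^2$. In particular, $r\sqrt\lambda\leq 2n$.

\subsection{Diffusion distance to the boundary.}
Brownian motion $B$ always has generator $\Delta$. Let $\dd(x)$ be the median and $v(x)$ the mean of its exit time
from $\Omega$ when it starts at $x$. Thus $v$ is the torsion (or landscape) function, $-\Delta v=1$, and Markov's
inequality gives $\dd\leq 2v$. The following bounds are known:
\begin{equation}\label{known}
\lambda\,\dd(x_0)\geq\log 2,\qquad \sqrt\lambda\,\dist(x_0,\partial\Omega)\geq\frac\pi2,\qquad
\lambda\max v\leq 4+3n\log 2 .
\end{equation}
The first is the form that \cite[Theorems 2 and 3]{crs} take for Brownian motion with an absorbing boundary
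(see also \cite{rs,stein}). The second is due to Magnanini \& Poggesi \cite[Theorem 1.2]{mp} (it is stated there for
smooth domains and extends by approximation). The third is due to van den Berg \& Carroll \cite{bc}.

\subsection{Main result.}
The first two bounds in \eqref{known} have the right order for a slab, where every point is close to the boundary.
For a ball they are off by a factor of order $n$. One might therefore expect them to improve as soon as $\Omega$
contains a ball much larger than the wavelength $\lambda^{-1/2}$. They do not.

\begin{theorem}\label{main}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all sufficiently large $n$, some bounded
convex domain $\Omega\subset\R^n$ satisfies
$$\lambda=1,\qquad r\geq n^{1-\varepsilon},\qquad \dd(x_0)+v(x_0)+\dist(x_0,\partial\Omega)\leq C_\varepsilon .$$
\end{theorem}

\begin{corollary}
As $n\to\infty$, each of the following infima over bounded convex $\Omega\subset\R^n$ is $n^{-1+o(1)}$:
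$$\inf_\Omega\frac{\dd(x_0)}{\max\dd},\qquad \inf_\Omega\frac{v(x_0)}{\max v},\qquad
\inf_\Omega\frac{\dist(x_0,\partial\Omega)}{r}.$$
\end{corollary}

\textit{Remarks.}
\begin{enumerate}
\item No inequality $\lambda\,\dd(x_0)\geq f(\lambda\max\dd)$ with $f(t)\to\infty$ holds for convex domains of all
dimensions, however slowly $f$ grows.
\item The lower bounds $c/n$ in the Corollary follow from \eqref{known}. The upper bounds are the new part. We know of
no earlier upper bound that tends to $0$.
\item The domains are given by explicit linear and second-order cone inequalities.
\end{enumerate}

\subsection{The barycenter.}
The mass of the eigenfunction cannot follow its maximum. Let $\bar x=\int xu^2/\int u^2$.

\begin{theorem}\label{bary}
Every bounded convex domain $\Omega\subset\R^n$ satisfies
$$\dist(\bar x,\partial\Omega)\geq\Big(\frac{r}{4\pi\lambda}\Big)^{1/3}\geq\frac{r}{4n^{2/3}} .$$
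For $n\geq2$, the cone $\{(y,z)\in\R^{n-1}\times\R:0<z<1-|y|\}$ has $\dist(\bar x,\partial\Omega)\leq Crn^{-2/3}$.
\end{theorem}

So a construction that pushes the mass of $u$ against a face of $\Omega$ cannot by itself pass the exponent $2/3$.
Theorem \ref{main} requires separating the maximum from the mass.

\subsection{Related results.}
Grieser \& Jerison \cite{gj} locate the hot spot of a planar convex domain. In $\R^n$, Brasco, Magnanini \& Salani
\cite{bms} bound its distance to the boundary in terms of inradius and diameter. Magnanini \& Poggesi \cite{mp}
improve this to $\dist(x_0,\partial\Omega)\geq\pi r/(2\sqrt{\Lambda_n})$, which the Corollary shows to have the optimal
power of $n$.

Benson, Laugesen, Minion \& Siudeja \cite{blms} found planar domains on which the maxima of $u$ and $v$ are distinct
but extremely close. Rachh \& Steinerberger \cite[\S 1.4]{rs} prove $v(x_0)\geq c\max v$ on simply connected planar
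domains, suggest that $c$ may be close to $1$ for convex ones, and ask for the best constant. The Corollary gives
the exponent in the $n$-dimensional convex version of that question. Beck \cite{beck1} and He, Li, Wu \& Xie
\cite{hlwx} place the two maxima far apart in long planar domains, but there $v(x_0)/\max v$ tends to $1$ \cite{beck1}.

Our construction treats the norm of a high-dimensional variable as a time parameter. This idea was used by de Dios
Pont \cite{ddp} for the Neumann hot spots problem. Lemma \ref{newton} is a hard-wall version of the Newton equation
for conditioned diffusions, see Zambrini \cite{zam}. The mean of Brownian motion conditioned to stay in a convex body
also appears, for another purpose, in Faifman \& Polterovich \cite{fp}. The cube root in Theorem \ref{bary} is familiar from
\cite{gj}, and Beck \cite{beck2} proves related bounds for directional derivatives with constants depending on $n$.

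\section{Proofs}

We use two results on Gaussian measures. The first is the Pr\'ekopa--Leindler inequality for Wiener measure
\cite{borell,bl}: if $0<\eta<1$ and nonnegative functionals of a Brownian path satisfy
$f((1-\eta)\omega+\eta\omega')\geq f_0(\omega)^{1-\eta}f_1(\omega')^{\eta}$, then $\E f\geq(\E f_0)^{1-\eta}(\E f_1)^\eta$.
The second is Harg\'e's inequality \cite{harge}: if a random vector $Z$ has a log-concave density with respect to the
law of a Gaussian vector $Z'$, then $\E f(Z-\E Z)\leq\E f(Z'-\E Z')$ for every convex $f$.

\subsection{The eigenfunction and conditioned Brownian motion.}
Extend $u$ by zero. The function $V=-\log u$ is convex and solves $\Delta V=\lambda+|\nabla V|^2$ in $\Omega$.
Let $X$ be Brownian motion started at the hot spot and conditioned to stay in $\Omega$ forever. That is,
$$\E f(X)=e^{\lambda t}\,\E_{x_0}\big[f(B)\,u(B_t);\ B_s\in\Omega\text{ for all }s\leq t\big]$$
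for functionals $f$ of the path on $[0,t]$. It solves $dX=dW-2\nabla V(X)\,dt$ for a Brownian motion $W$ with $W_0=0$.
We write $m(t)=\E X_t\in\Omega$, and $\bar\ell(t)=\ell(m(t))$ for an affine function $\ell$.

\begin{lemma}\label{basic}
Suppose $\lambda\leq1$.
\begin{enumerate}
\item[(a)] $\E\int_0^t|\nabla V(X_s)|^2ds\leq t$, and $|m(t)-m(s)|\leq2\sqrt{t(t-s)}$ for $s\leq t$.
\item[(b)] $\E\sup_{s\leq t}|\ell(X_s)-\bar\ell(s)|\leq3|\nabla\ell|\sqrt t$ for every affine $\ell$.
\item[(c)] If $x\in\Omega$, $H\geq1$ and $|\nabla V(x)|\leq H$, then $u(x')\geq u(x)/2$ whenever $|x'-x|\leq1/(5H)$.
\item[(d)] If $\Omega$ is invariant under the orthogonal maps of a block of coordinates $y\in\R^j$, $j\geq2$, then
$$\E|y(X_t)|\geq\sqrt{2jt}-\sqrt{2t}-2t,\qquad \E\sup_{s\leq t}\big(|y(X_s)|-\sqrt{2js}\big)\leq6\sqrt t .$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The process $V(X)$ is nonnegative, starts at $0$ and has drift $\lambda-|\nabla V|^2$. Localization gives the first
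bound. The second follows from $m'=-2\E\nabla V(X)$ and Cauchy--Schwarz.

(b) By Pr\'ekopa--Leindler, the finite-dimensional marginals of $X$ have log-concave densities with respect to those of
$B$. By Harg\'e's inequality, the left side is at most its value for Brownian motion. Doob's inequality bounds this by
$2|\nabla\ell|\sqrt{2t}$.

(c) Convexity gives $\|\nabla^2V\|\leq\Delta V\leq5H^2$ wherever $|\nabla V|\leq2H$. Along a segment of length $1/(5H)$
from $x$, we therefore have $|\nabla V|\leq2H$, and $V$ grows by at most $2/5<\log2$. In particular, the segment stays in $\Omega$.

(d) Put $Y=y(X)$. Symmetry and convexity give $Y_0=0$ and $y\cdot\nabla_yV\geq0$. The first bound follows from
$\E|y(W_t)|\geq\sqrt{2(j-1)t}$ and (a). For the second, It\^o's formula gives $d|Y|\leq dW'+j|Y|^{-1}ds$ for a
one-dimensional Brownian motion $W'$. Hence $|Y_s|-\sqrt{2js}$ has nonpositive drift whenever it is positive, and so it
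is at most $2\sup_{s\leq t}|W'_s|$.
\end{proof}

\subsection{A Newton law.}
The mean $m$ starts at rest, since $x_0$ is a critical point of $u$, and each wall of $\Omega$ \emph{attracts} it.
To make this precise, write $\Omega=\bigcap_j\{\varphi_j>0\}$ with finitely many concave functions
$\varphi_j:\R^n\to\R$, and fix $T>0$. For $x\in\R^n$ and piecewise continuous functions $b=(b_j)$ on $[0,T]$, put
$$\Psi(x,b)=\lambda T+\log\E_x\big[u(B_T);\ \varphi_j(B_s)+b_j(s)>0\text{ for all }j\text{ and all }s\leq T\big].$$
Then $\Psi(x,0)=\log u(x)$. If $b$ vanishes after time $t$, the Markov property allows us to replace $T$ by $t$ in this formula.

\begin{lemma}\label{newton}
There are positive linear functionals $F_j$ such that
\begin{equation}\label{super}
\Psi(x,b)\leq\sum_jF_j(b_j)\qquad\text{for all }x\text{ and }b .
\end{equation}
Call $I_j(t)=F_j(\one_{[0,t]})$ the impulse of the $j$-th wall. If $e$ is a unit vector and there are constants
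$\beta_j$ with $\varphi_j(x+se)=\varphi_j(x)+\beta_js$ for all $j,x,s$, then
$$e\cdot(m(t)-x_0)=-2\sum_j\beta_j\int_0^tI_j(s)\,ds\qquad(t\leq T).$$
\end{lemma}

\begin{proof}
By Pr\'ekopa--Leindler, $\Psi$ is concave. It is at most $\lambda T$. Paths that stay in a small ball show that it is
bounded below near $(x_0,0)$ in the supremum norm. By Hahn--Banach it has a continuous supergradient at $(x_0,0)$.
The $x$-component of the supergradient is $\nabla\log u(x_0)=0$, which gives \eqref{super}. The $F_j$ are positive
because $\Psi$ is nondecreasing in $b$.

Let $h(s)=(t-s)_+$ and $\eta\in\R$, and take $x=x_0-\eta te$ and $b_j=\eta\beta_jh$. The constraints say that
$B+\eta he$ stays in $\Omega$. This process starts at $x_0$, ends at $B_T$ and has drift $-\eta e$ on $[0,t]$.
The Cameron--Martin formula and Jensen's inequality give
$$\eta\sum_j\beta_jF_j(h)\geq\Psi(x,b)=\log\E\exp\Big(-\frac\eta2\,e\cdot(X_t-x_0)-\frac{\eta^2t}4\Big)
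\geq-\frac\eta2\,e\cdot(m(t)-x_0)-\frac{\eta^2t}4 .$$
Let $\eta\to0$ from both sides. Finally, $F_j(h)=\int_0^tI_j$, since the Riemann sums of $\int_0^t\one_{[0,s]}\,ds$
converge uniformly to $h$.
\end{proof}

By \eqref{super}, relaxing a wall gives a lower bound for its impulse, and tightening it gives an upper bound.

\subsection{One step of the construction.}
Fix an integer $q\geq30$. Let $1/\theta$, $N=2^p$ and $\tau\geq\theta^{-2}$ be large powers of two. For $0\leq l\leq p$, set
$$\theta_l=2^{-l}\theta,\qquad t_l=2^{ql}\tau,\qquad \gamma_l=\frac{8^{-l}}{\theta^2\tau},$$
and introduce variables $z_l\in\R$, $y_l\in\R^{t_l/\theta_l^2}$ and $w_l\in\R^{\theta_l^2t_l}$.
Let $K$ be a domain containing $0$, with variable $\xi$ and gauge $\|\xi\|_K$. Define the domain $K^+$ by
\begin{equation}\label{Kplus}
\|\xi\|_K<\sum_{l=0}^p\gamma_l\Big(z_l+\frac{t_l}2\Big),\qquad
\theta_l^3|y_l|<t_l+z_l,\qquad |w_l|<\theta_l(t_l-z_l)\qquad(0\leq l\leq p).
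\end{equation}
It is again bounded and convex, and it contains $0$.

We say that $\Omega$ has \emph{fiber} $K$ and \emph{scale} $\alpha$ if
$\Omega=\{(\xi,x'):x'\in\Omega',\ \xi\in\alpha(x')K\}$ for some domain $\Omega'$ and some affine function $\alpha$
that is positive on $\Omega'$. If $\Omega$ has fiber $K^+$ and scale $\alpha$, then it also has fiber $K$ and scale
$$a=\sum_{l=0}^p\gamma_l\Big(z_l+\frac{\alpha t_l}2\Big).$$
At $z=0$ we have $a\geq N^{q-3}\alpha$, so the copy of $K$ there is greatly enlarged. The copy through the hot spot is not.

\begin{proposition}
Let $\theta\leq\theta^*(q)$, $N\geq N^*(q,\theta)$ and $\tau\geq N^{q+17}$. Suppose that $K\subset\{|\xi|<\tau/N^{17}\}$
and that $K$ contains a domain $\Pi=-\Pi$ with $\lambda(\Pi)\leq\theta^6$. Let $\Omega$ have fiber $K^+$ and scale $\alpha$, where
$$|\nabla\alpha|\leq N^{-q-6}/\tau\qquad\text{and}\qquad\lambda(\Omega)\,\alpha(x_0)^2\leq1 .$$
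Then $|\nabla a|\leq2/(\theta^2\tau)$ and $a(x_0)<\alpha(x_0)$.
\end{proposition}

Here is the idea. The $w_l$-wall acts as a spring that accelerates the mean of $z_l$ upwards from time about $t_l$ on.
Only two walls can stop this motion. One is the $y_l$-wall. Since $|y_l|$ grows like a clock, this wall advances from
$z_l=-t_l$ at a known rate, and it arrives in time only if $z_l$ started near $-t_l$. The other is the wall of $K$.
If the copy of $K$ at the hot spot were wide, then $z_0,z_1,\dots$ would widen it in turn so quickly that its impulse
remained negligible. All $z_l$ would then have to start near $-t_l$, which makes $a(x_0)$ negative.

\subsection{Proof of the Proposition.}
Constants $c,C$ are absolute, and $c_q,C_q$ depend only on $q$. We take $\theta$ small in terms of $q$, and then $N$
large in terms of $q$ and $\theta$. We have
\begin{equation}\label{Gamma}
\theta^{-2}N^{q-3}\leq\Gamma:=\sum_l\gamma_lt_l\leq2\theta^{-2}N^{q-3},
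\end{equation}
and so $|\nabla a|\leq\sum_l\gamma_l+\Gamma|\nabla\alpha|\leq2/(\theta^2\tau)$.

Dilating $\Omega$ preserves $\nabla\alpha$, $\lambda\alpha(x_0)^2$ and $a(x_0)/\alpha(x_0)$. We may therefore assume
$\alpha(x_0)=1$ and $\lambda\leq1$. Suppose, for a contradiction, that $a_0:=a(x_0)\geq1$. Set
$$T=N^2t_p=N^{q+2}\tau,\qquad\sigma=\tau/N^4,\qquad\zeta_l=z_l+\alpha t_l,\qquad h_l(t)=\theta_l^2\sqrt{2t_lt}.$$
Then $\sqrt T\leq\sigma/N^3$, $\sigma\leq\theta_l^3\tau$ and $1/\sigma\leq\theta_l^3$. Also $|\nabla\zeta_l|\leq2$, and
$0<\zeta_l<2\alpha t_l$ on $\Omega$. All times below lie in $[0,T]$. Lemma \ref{basic}(a) gives
$|\bar\alpha(t)-1|\leq2N^{-4}t/T$, so
\begin{equation}\label{frozen}
t_l\,|\bar\alpha(t)-1|\leq\theta_l^3\min(t,t_l).
\end{equation}
Let $\mathcal E$ be the event that, for all $s\leq T$ and all $l$,
$$|\zeta_l(X_s)-\bar\zeta_l(s)|\leq\sigma,\qquad\theta_l^3|y_l(X_s)|\leq h_l(s)+\sigma,\qquad
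|a(X_s)-\bar a(s)|\leq\frac1N,\qquad\alpha(X_s)\leq2 .$$
By Lemma \ref{basic}(b),(d) and Markov's inequality, $\Pp(\mathcal E)\geq1-C(p+1)N^{-3}\geq3/4$.

The walls of $\Omega$ are
$$\varphi=a-\|\xi\|_K,\qquad\varphi_l^-=\zeta_l-\theta_l^3|y_l|,\qquad\varphi_l^+=\alpha t_l-z_l-|w_l|/\theta_l,$$
together with the signed distance to $\partial\Omega'$, which does not involve $z_l$. Let $F$ be the functional of
$\varphi$, and let $I,I_l^-,I_l^+$ be the impulses of $\varphi,\varphi_l^-,\varphi_l^+$. Lemma \ref{newton} in the direction $z_l$ and \eqref{frozen} give
\begin{equation}\label{motion}
\bar\zeta_l(t)-\bar\zeta_l(0)\geq2\int_0^t\big(I_l^+-I_l^--\gamma_lI\big)\,ds-\theta_l^3t .
\end{equation}

\medskip\noindent\textit{Step 1: the spring.} We claim that
\begin{equation}\label{spring}
I_l^+(t)\geq c\,\theta_l^2\,(t/t_l-C)_+ .
\end{equation}
We may assume $t\geq16t_l$. Let $k=\theta_l^2t_l$ be the dimension of $w_l$ and let $R=4\theta_lt_l$, so that $R^2/k=16t_l$.
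By symmetry, $w_l(x_0)=0$. Points of $\Omega$ with $\alpha\leq2$ have $|w_l|<R$. If we relax $\varphi_l^+$ by
$b=12t_l\one_{[0,t]}$, then every $|w_l|<3R$ becomes admissible, with the other coordinates unchanged.
Fix the paths of the other coordinates and the endpoint $w_l(B_t)$, and integrate out the rest. This gives
$$e^{\Psi(x_0,b)}\geq\Pp(\mathcal E)\inf_{|w|<R}\frac{G_t^{3R}(0,w)}{G_t^R(0,w)},$$
where $G^R$ is the Dirichlet heat kernel of the ball of radius $R$ in $\R^k$.

The semigroup property and comparison with the free kernel at time $R^2/k$ give
$$G_t^R(0,w)\leq(4\pi R^2/k)^{-k/2}\,e^{-\Lambda_k(t/R^2-1/k)} .$$
Subtracting the linear part of a Brownian bridge, and then keeping only the first eigenfunction, gives
$$G_t^{3R}(0,w)\geq e^{-R^2/(4t)}\,G_t^{2R}(0,0)\geq e^{-k/4}\,(8\pi eR^2/k)^{-k/2}\,e^{-\Lambda_kt/(4R^2)} .$$
Here we used that this eigenfunction peaks at $0$ and that the unit ball has volume at most $(2\pi e/k)^{k/2}$.
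By \eqref{super} and \eqref{ball},
$$12t_l\,I_l^+(t)\geq\frac{3\Lambda_kt}{4R^2}-Ck\geq c\,\theta_l^2t-C\theta_l^2t_l ,$$
which proves \eqref{spring}.

\medskip\noindent\textit{Step 2: the clock.} Since $\zeta_l>\theta_l^3|y_l|$ on $\Omega$, Lemma \ref{basic}(d) gives
\begin{equation}\label{clock}
\bar\zeta_l(t)\geq h_l(t)-2\theta_l^3(t+\tau).
\end{equation}
Let $s_l$ be the first time in $[0,T]$ at which $\bar\zeta_l\leq h_l+3\sigma$, with $s_l=\infty$ if there is none.
If $t<s_l$, then on $\mathcal E$ we have $\varphi_l^-(X_s)>\sigma$ for all $s\leq t$. Tightening this wall by
$b=-\sigma\one_{[0,t]}$ in \eqref{super} gives $-\sigma I_l^-(t)\geq\log\Pp(\mathcal E)\geq-1$. Thus
\begin{equation}\label{off}
I_l^-(t)\leq\theta_l^3\qquad\text{for }t<s_l .
\end{equation}

\medskip\noindent\textit{Step 3: if the impulse of $K$ is small, its scale grows.} Let $\kappa=1-7/q>3/4$.
We claim that, for some $c_*=c_*(q)\in(0,1/10]$,
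\begin{equation}\label{grow}
I(t)\leq\theta^5\tau\quad\Longrightarrow\quad\bar a(t)\geq5g(t),\qquad\text{where}\quad
g(t)=c_*\big(a_0+(1+t/\tau)^\kappa\big).
\end{equation}
Assume $I(t)\leq\theta^5\tau$. Then $\gamma_lI\leq\theta_l^3$ on $[0,t]$. By \eqref{motion}, \eqref{spring} and \eqref{off},
\begin{equation}\label{fall}
\bar\zeta_l(s)-\bar\zeta_l(0)\geq c\,\theta_l^2t_l\,(s/t_l-C)_+^2-5\theta_l^3s\qquad\text{for }s\leq\min(t,s_l).
\end{equation}
If $s_l\leq t$, taking $s=s_l$ gives
$$\bar\zeta_l(0)\leq h_l(s_l)-c\,\theta_l^2t_l\,(s_l/t_l-C)_+^2+5\theta_l^3(s_l+\tau).$$
We can either drop the quadratic term or maximize over $s_l$. Hence
\begin{equation}\label{start}
s_l\leq t\quad\Longrightarrow\quad\bar\zeta_l(0)\leq h_l(t)+5\theta_l^3(t+\tau)\quad\text{and}\quad
\bar\zeta_l(0)\leq C\theta_l^2t_l .
\end{equation}
Write $\bar a(t)-a_0=\sum_l\gamma_lD_l$ with $D_l=\bar\zeta_l(t)-\bar\zeta_l(0)-\frac12t_l(\bar\alpha(t)-1)$.
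There is an absolute constant $M\geq1$ such that
\begin{equation}\label{D}
D_l\geq\big(h_l(t)-M\theta_l^2t_l\big)_+-8\theta_l^3(t+\tau)\qquad\text{and}\qquad D_l\geq-M\theta_l^2t_l .
\end{equation}
If $s_l\leq t$, this follows from \eqref{start}, \eqref{clock} and $\bar\zeta_l(t)>0$. If $s_l>t$, it follows from
\eqref{fall} with $s=t$. In both cases \eqref{frozen} controls the last term of $D_l$.

Let $\nu=1+t/\tau$ and $\Phi_l=2^{-5l}\min\big(\nu,\sqrt{2^{ql}\nu}\big)$. Since $\gamma_l\theta_l^2=2^{-5l}/\tau$,
the bounds \eqref{D} imply
\begin{equation}\label{loss}
\gamma_lD_l\geq-2^{-5l}\min\big(8\theta\nu,\,M2^{ql}\big)\geq-C\sqrt\theta\,\Phi_l\qquad\text{for every }l .
\end{equation}
If $t<2M^2\tau$, then $\nu\leq C$, and \eqref{loss} gives $\bar a(t)\geq a_0-C\sqrt\theta\geq a_0/2$. This proves
\eqref{grow} for such $t$.

Otherwise, let $j\leq p$ be the largest index with $t\geq2M^2t_j$. If $j<p$, then $t/t_j\leq C_q$. If $j=p$, then
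$t/t_j\leq N^2$. In both cases
$$\theta_j\sqrt{t/t_j}\leq C_q\theta\qquad\text{and}\qquad2^{qj}\leq\nu\leq C_q2^{(q+2)j}.$$
For small $\theta$, the first bound in \eqref{D} now gives $D_j\geq h_j(t)/2-16\theta_j^3t\geq h_j(t)/4$, and so
$\gamma_jD_j\geq\Phi_j/4$. Moreover, $\sum_l\Phi_l\leq C_q\Phi_j$. Indeed, $\Phi_l=2^{(q/2-5)l}\sqrt\nu$ for $l\leq j$.
Indices $l>j$ occur only when $\nu\leq C_q2^{qj}$, and they have $\Phi_l\leq2^{-5l}\nu$.
Using \eqref{loss} for $l\neq j$, we obtain
$$\bar a(t)-a_0\geq\Big(\frac14-C_q\sqrt\theta\Big)\Phi_j\geq\frac18\,2^{(q-5)j}\geq c_q\nu^\kappa ,$$
because $(q+2)\kappa\leq q-5$. This proves \eqref{grow}.

\medskip\noindent\textit{Step 4: if the scale of $K$ grows, its impulse is small.} Let $\delta=N^{-16}$. We claim that,
for $0<T_*\leq T$,
\begin{equation}\label{small}
\bar a\geq3g\text{ on }[0,T_*]\quad\Longrightarrow\quad I\big((1-\delta)T_*\big)\leq\theta^5\tau .
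\end{equation}
For every $t\leq T$ we have $(1+t/\tau)^{1-\kappa}\leq2N^{15/2}$, and therefore $|\nabla a|\,t\leq N^8g(t)/4$.
By Lemma \ref{basic}(a),
\begin{equation}\label{speed}
\bar a(t)+1\leq N^8g(t)\qquad\text{and}\qquad|\bar a(t)-\bar a((1-\delta)t)|\leq g(t)/2 .
\end{equation}
Assume $\bar a\geq3g$ on $[0,T_*]$, and let $0<t\leq(1-\delta)T_*$. By Lemma \ref{basic}(a), there is
$t'\in[t,(1+\delta)t]\subset[0,T_*]$ with $\E|\nabla V(X_{t'})|^2\leq2N^{16}$. Let $\mathcal A$ be the set of paths in $\Omega$ for which
$$a(X_s)\geq2g(s)\ \text{ for all }s\leq t',\qquad a(X_{t'})\leq N^8g(t'),\qquad|\nabla V(X_{t'})|\leq3N^8 .$$
The first two conditions hold on $\mathcal E$, so $\Pp(X\in\mathcal A)\geq1/2$.

Let $\mathcal A'$ be the set of paths $\xi'$ from $0$ with $\xi'_s\in g(s)\Pi$ for all $s\leq t'$. Its Wiener measure satisfies
\begin{equation}\label{survive}
\Pp_0(\mathcal A')\geq\exp\Big(-\lambda(\Pi)\int_0^{t'}g^{-2}\Big)\geq\exp\big(-C_q\theta^6\tau\big).
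\end{equation}
To see this, let $\phi$ be the first eigenfunction of $\Pi$ with $\phi(0)=\max\phi=1$. It decreases along rays and $g$
increases. So $\exp(\lambda(\Pi)\int_0^sg^{-2})\,\phi(B_s/g(s))$, stopped when it hits $0$, is a bounded submartingale
that starts at $1$.

Put $\rho=\tau/N^{17}$ and $\eta=(30N^{16}\rho\,g(t'))^{-1}<1$. Take a path in $\mathcal A$ and replace its
$\xi$-coordinate by $\xi''=(1-\eta)\xi+\eta\xi'$ with $\xi'\in\mathcal A'$. This does not change $a$, and for $s\leq t'$,
$$\|\xi''_s\|_K<(1-\eta)a+\eta g(s)\leq a-\eta g(s).$$
The new path thus respects the wall $\varphi$ tightened by $b=-\eta g\one_{[0,t']}$. It starts at a fixed point $x$.
Its endpoint has moved by at most $2\eta\rho N^8g(t')=1/(15N^8)$, so by Lemma \ref{basic}(c) the terminal weight $u$
drops by at most a factor $2$.

Fix the paths of all coordinates other than $\xi$, and apply Pr\'ekopa--Leindler with
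$f_0=(\one_{\mathcal A}\,u(B_{t'})/2)^{1/(1-\eta)}$ and $f_1=\one_{\mathcal A'}$. By Jensen's inequality,
$(\E f_0)^{1-\eta}\geq\E[f_0^{1-\eta}]$. Integrating over the other coordinates, we get
$$e^{\Psi(x,b)}\geq\tfrac12\,\Pp(X\in\mathcal A)\,\Pp_0(\mathcal A')^\eta\geq\tfrac14\,\Pp_0(\mathcal A')^\eta .$$
By \eqref{super}, \eqref{survive} and $g(t')\leq2g(t)$,
$$F(g\one_{[0,t]})\leq F(g\one_{[0,t']})\leq C_q\theta^6\tau+\frac{\log4}\eta\leq C_q\theta^6\tau+\frac{C\tau}N\,g(t).$$
The points $\tau,2\tau,4\tau,\dots$ split $[0,(1-\delta)T_*]$ into at most $C_q\log N$ intervals, and $g$ varies by at most a
factor $2$ on each. If such an interval $J$ has right endpoint $t$, then $F(\one_J)\leq2F(g\one_{[0,t]})/g(t)$.
Since $\sum_i1/g(2^i\tau)\leq C_q$, summing gives
$$I\big((1-\delta)T_*\big)\leq C_q\tau\Big(\theta^6+\frac{\log N}N\Big)\leq\theta^5\tau .$$

\medskip\noindent\textit{Step 5: the contradiction.} Let $T_*\leq T$ be maximal such that $\bar a\geq3g$ on $[0,T_*]$.
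It is positive because $a_0\geq5g(0)$. Put $t=(1-\delta)T_*$. Then $I(t)\leq\theta^5\tau$ by \eqref{small}, and
\eqref{grow} and \eqref{speed} give
$$\bar a(T_*)\geq5g(t)-g(T_*)/2>3g(T_*).$$
Hence $T_*=T$, and $t/t_l\geq N^2/2$ for every $l$. If some $s_l$ exceeded $t$, then \eqref{fall} would give
$\bar\zeta_l(t)\geq c\,\theta^2N^2t_l$. This is impossible for large $N$, since $\bar\zeta_l(t)\leq2\bar\alpha(t)t_l\leq4t_l$.
So \eqref{start} applies to every $l$ and gives $\zeta_l(x_0)\leq C\theta^2t_l<t_l/2$. But then
$a_0=\sum_l\gamma_l(\zeta_l(x_0)-t_l/2)<0$, a contradiction. \qed

\subsection{Proof of Theorem \ref{main}.}
\begin{proof}
Fix $q\geq30$. We apply the construction $q$ times with the same $N$, which is large in terms of $q$.
Choose a power of two $\theta^{(q)}\leq\min(\theta^*(q),1/32)$, and set
$$\theta^{(i-1)}=(\theta^{(i)})^6,\qquad\tau_i=N^{(q+21)i}.$$
Let $K_0=\Pi_0=(-L,L)$, where $\pi^2/(4L^2)=\theta^{(0)}$. Thus $L\geq1$ depends only on $q$. For $1\leq i\leq q$, let
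$K_i=K_{i-1}^+$, formed with $\theta=\theta^{(i)}$ and $\tau=\tau_i$. With the same parameters, put
$$\Pi_i=\frac\Gamma4\,\Pi_{i-1}\times\prod_{l=0}^p\Big\{|z_l|<\frac{t_l}4,\ |y_l|<\frac{t_l}{2\theta_l^3},\
|w_l|<\frac{\theta_lt_l}2\Big\}.$$
This domain is symmetric. We claim that
\begin{equation}\label{ind}
\{|x|<N^{(q-3)i}\}\subset\Pi_i\subset K_i\subset\{|x|<\tau_{i+1}/N^{17}\},\qquad\lambda(\Pi_i)\leq\theta^{(i)} .
\end{equation}
This holds for $i=0$, and we proceed by induction. The first inclusion holds because $\Gamma/4\geq N^{q-3}$ and every new
factor has radius at least $\theta\tau_i/2$. The second follows from \eqref{Kplus}. For the third, \eqref{Kplus} and
\eqref{Gamma} show that points of $K_i$ have norm at most $C\theta^{-3}N^{q+3}\tau_i<N^{q+4}\tau_i=\tau_{i+1}/N^{17}$.
Finally, by \eqref{ball},
$$\lambda(\Pi_i)\leq\theta^6+\sum_l\Big(\frac{4\pi^2}{t_l^2}+20\theta_l^2\Big)\leq30\theta^2\leq\theta .$$

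The dimension of $K_q$ is at most $N^{q+3}\tau_q<N^{(q+21)(q+1)}$. Given a large $n$, take the largest power of two
$N$ with $N^{(q+21)(q+1)}\leq n$. Let $\Omega\subset\R^n$ be the product of $K_q$ with a very large cube. By \eqref{ind},
$$\lambda(\Omega)\leq1\qquad\text{and}\qquad r\geq N^{q(q-3)}\geq c_q\,n^{\frac{q(q-3)}{(q+21)(q+1)}} .$$
The exponent tends to $1$ as $q\to\infty$.

The domain $\Omega$ has fiber $K_q$ and scale $\alpha_q\equiv1$. Apply the Proposition for $i=q,q-1,\dots,1$.
At each step it shows that $\Omega$ has fiber $K_{i-1}$ and a scale $\alpha_{i-1}$ with
$$\alpha_{i-1}(x_0)<\alpha_i(x_0)\leq1\qquad\text{and}\qquad|\nabla\alpha_{i-1}|\leq N/\tau_i=N^{-q-20}/\tau_{i-1}.$$
Together with \eqref{ind}, these are the hypotheses for the next step.

Let $\xi\in\R$ be the variable of $K_0$. The chord of $\Omega$ through $x_0$ in this direction has length
$2L\alpha_0(x_0)<2L$, so $\dist(x_0,\partial\Omega)<L$. The function $\psi=L^2\alpha_0^2-\xi^2$ is positive on $\Omega$,
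and $-\Delta\psi=2-2L^2|\nabla\alpha_0|^2\geq1$. By the maximum principle, $v(x_0)\leq\psi(x_0)\leq L^2$, and hence
$\dd(x_0)\leq2L^2$.

Now \eqref{known} gives $(\log2)/(2L^2)\leq\lambda(\Omega)\leq1$. Normalizing to $\lambda=1$ therefore shrinks $\Omega$
by a factor bounded in terms of $q$. It remains to choose $q$ large in terms of $\varepsilon$.
\end{proof}

\subsection{Proof of the Corollary.}
\begin{proof}
All three ratios are at least $c/n$ by \eqref{ball}, \eqref{known} and $\dd\leq2v$. By Doob's inequality, Brownian
motion started at the center of a ball of radius $r$ leaves it by time $t$ with probability at most $2nt/r^2$.
Hence $2\max v\geq\max\dd\geq r^2/(4n)$. For the domains of Theorem \ref{main}, all three ratios are therefore at
most $8C_\varepsilon n^{-1+2\varepsilon}$.
\end{proof}

\subsection{Proof of Theorem \ref{bary}.}
\begin{proof}
By approximation we may assume that $\Omega$ is smooth. In this proof we normalize $\int u^2=1$ and put the origin at
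the center of an inscribed ball of radius $r$. The outer normal $\mathbf n$ satisfies $x\cdot\mathbf n\geq r$. So
Rellich's identity $\int_{\partial\Omega}|\nabla u|^2\,x\cdot\mathbf n=2\lambda$ gives
$\int_{\partial\Omega}|\nabla u|^2\leq2\lambda/r$.

Fix a unit vector $e$, and put $f=-\partial_eu/u$ and $A=\|\partial_eu\|_{L^2}$. The vector field
$u^2\nabla f=\partial_eu\,\nabla u-u\nabla\partial_eu$ is divergence free and has length at most $|\nabla u|^2$ on
$\partial\Omega$. Testing it against $\arctan(f/A)$ gives
$$\int_\Omega\frac{A\,|\nabla f|^2}{A^2+f^2}\,u^2\leq\frac\pi2\int_{\partial\Omega}|\nabla u|^2\leq\frac{\pi\lambda}r .$$
We have $\int u^2\partial_ef=2A^2=\int u^2(A^2+f^2)$. Cauchy--Schwarz thus yields $4A^4\leq2A\pi\lambda/r$, that is,
\begin{equation}\label{dir}
\|\partial_eu\|_{L^2}^3\leq\frac{\pi\lambda}{2r}.
\end{equation}
Let $z$ be the distance to a supporting hyperplane with normal $e$. The inequalities of Jensen and Hardy give
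$z(\bar x)^{-2}\leq\int u^2/z^2\leq4A^2$. This proves the first bound. The second follows from $\lambda\leq5n^2/(2r^2)$.

The cone has inradius $\sqrt2-1$ and contains the cylinder $\{|y|<1-h,\ 0<z<h\}$. Comparing with this cylinder and with
the horizontal slices gives
$$\Lambda_{n-1}\big(1+2z(\bar x)\big)\leq\Lambda_{n-1}\int\frac{u^2}{(1-z)^2}\leq\lambda\leq
\frac{\Lambda_{n-1}}{(1-h)^2}+\frac{\pi^2}{h^2}.$$
The choice $h=n^{-2/3}/2$ yields $z(\bar x)\leq Cn^{-2/3}$.
\end{proof}

\section{Variations, remarks and comments}

\subsection{Smooth domains.}
Corners play no role in Theorem \ref{main}. Exhaust $\Omega$ by smooth, strictly convex domains. The eigenvalues and
inradii converge, and the eigenfunctions converge locally uniformly. The hot spots stay away from the boundary by
\eqref{known}, so they converge to $x_0$. Since exit times only decrease, Theorem \ref{main} and the Corollary also
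hold within the class of smooth, strictly convex domains.

\subsection{Sharpness.}
Inequality \eqref{dir} is an equality for an interval. In Theorem \ref{main}, the exponent $1-\varepsilon$ cannot be
raised above $1$, by \eqref{ball}. The endpoint remains open: each of the $q$ steps of the construction increases
the constant $L$, so our $C_\varepsilon$ tends to infinity as $\varepsilon\to0$.

\begin{quote}
\textbf{Problem.} Are there convex domains in $\R^n$ with $\lambda=1$, $r\geq cn$ and $\dd(x_0)\leq C$, where $c,C>0$ do
not depend on $n$?
\end{quote}

\end{document}
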